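\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}

\title{How Much Can $k$ Queries to an AUC Oracle\\ Improve a Given Classifier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contestant who is told the exact Area Under the ROC Curve (AUC) of each submission can use the answers to raise a test score without building a better classifier. We determine how much can be gained in this way, for every classifier. Suppose the $n$ test labels are independent with probabilities $p_1,\ldots,p_n$ known to the contestant. For all such probabilities and every $k$ above an absolute constant, we give a formula for the largest expected gain from $k$ adaptive queries. It is correct up to absolute constant factors and one misclassified pair, and a non-adaptive attack attains it. The upper bound comes from an entropy inequality for adaptive linear measurements, which improves on the usual description-length argument by a logarithmic factor. The quality of the classifier turns out to govern the answer. For $k\le n^{0.99}$, a contestant facing fair coin flips gains $\Theta(\sqrt{k/n})$ in AUC, while one with evenly spread probabilities gains only $\Theta(k\log n/n)$. The latter contestant would gain $\Theta((k/n)^{2/3})$ if the contest were scored by accuracy.
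\end{abstract}

\section{Introduction and Related Work}
Many machine learning contests score each submission on a fixed test set and report the result to the contestant. Each report says something about the test labels, so later submissions can be fitted to them. An organizer would like to know how much of a winning margin can be explained in this way. The contestants who matter for this question already have good classifiers, whereas the standard attacks are analyzed for a contestant who starts with no knowledge of the labels.

{\bf AUC}: Oracles that report the AUC can be very revealing. For example, submit any ranking of the test examples, and then submit it again with the top example moved to the bottom. If the AUC falls by $1/37$, then that example is positive and the test set contains exactly $37$ positives. Whitehill \cite{W17} counted and enumerated the labelings that are compatible with one AUC value. He closed by asking how such information could be used to improve an existing vector of guesses, and what several queries could add. We take the two questions together. Given a classifier and $k$ queries, how much can the AUC be raised? Which attack is best? Does it help to choose the queries adaptively?

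{\bf Related work}: For accuracy on uniformly random binary labels, the boosting attack of Blum and Hardt \cite{BH,Hardt} gains $\Omega(\sqrt{k/n})$. Description-length and mutual-information arguments \cite{Dwork,RZ} give the upper bound $O(\sqrt{k\log n/n})$. Feldman, Frostig and Hardt \cite{FFH} and Acharya and Suresh \cite{AS} settled the corresponding problem with many classes, up to logarithmic factors. For the AUC, Whitehill \cite{W16} gave proof-of-concept attacks, including one that improves given guesses on very small test sets. We know of no published matching bounds for the AUC, or for an arbitrary starting classifier.

Our proofs draw on several older ideas. The upper bound adapts Blachman's proof of Stam's inequality \cite{Blachman}, in which the score of a sum is computed from each summand separately. It also uses the chain rule in random order, known in coding theory as the area theorem \cite{AKB}. That linear encoders can fall short of the rate-distortion bound goes back to Ancheta \cite{Ancheta}, who treated non-adaptive encoders over the binary field. The attack packs many counts into one answer, as in coin weighing \cite{ER}, and uses a theorem of Hall \cite{Hall} on permutations. The exponents $1$ and $2/3$ in the abstract parallel the fast rates for ranking and classification under margin conditions \cite{CLV,MT}.

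{\bf Contributions}: We assign a price to moving the probability of one label from $p$ to $x$:
\begin{equation}\label{eq:price}
\psi(x,p)=v\,f\!\left(\frac{|x-p|}{v}\right),\qquad v=\min(p,1-p),\qquad f(u)=\min(u^2,u)\,(1+|\ln u|).
\end{equation}
We then show that $k$ AUC queries amount to a budget of order $k\ln n$ at these prices.
(1) No sequence of linear measurements, however adaptive, can move the probabilities by a total price larger than a constant times the entropy of the answers (Theorem \ref{thm:converse}). For small moves the price exceeds the relative entropy by an unbounded factor, so this does not follow from counting bits.
(2) Every collection of moves within the budget can be realized non-adaptively, up to a constant factor (Theorem \ref{thm:attack}).
(3) These two results determine the optimal gain for every classifier, with no assumption on class balance or on the shape of the scores (Theorem \ref{thm:main}, our main result).
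(4) We evaluate the formula for several classifiers. For a good classifier, the AUC is polynomially harder to inflate than accuracy (Section \ref{sec:growth}).

\section{Notation and Assumptions}
There are $n\ge4$ test examples. Their labels $\by\in\{0,1\}^n$ are independent, with $\Pr(y_i=1)=p_i$, and we number the examples so that $p_1\le\cdots\le p_n$. This describes any i.i.d.\ test set once its features are fixed. We write $n_1,n_0$ for the numbers of positive and negative labels, and $m_1,m_0$ for their expectations.

The contestant's classifier is the vector $\bp$. A submission consists of distinct real-valued guesses, which we identify with their vector of ranks $\br$, a permutation of $1,\ldots,n$. The \emph{honest} submission is $\id=(1,\ldots,n)$. The oracle returns the exact AUC, or ``undefined'' if $n_0n_1=0$.

A \emph{$k$-query attack} makes $k$ submissions and then outputs a final ranking. It may be adaptive and randomized, and its running time is unrestricted. A contestant who does not know $\bp$ can do no better than one who does. Our upper bounds therefore limit how far \emph{any} contestant can climb above the honest ranking.

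A \emph{signal} is a function of $\by$ and of coins that are independent of $\by$. Its \emph{posteriors} are $P_i=\Pr(y_i=1\mid\text{signal})$. Entropy $H$ and mutual information $\MI$ are measured in nats. Constants in $O(\cdot)$ and $\asymp$ are absolute unless a subscript says otherwise. In Eq.~\ref{eq:price} we set $f(0)=0$, and $\psi=0$ when $v=0$. Both $f(u)$ and $f(u)/u$ are increasing, and $f(1)=1$.

\section{AUC Accuracy Metric}
Let $h(\by,\br)$ be the number of misclassified pairs, that is, pairs $(i,j)$ with $y_i=1$, $y_j=0$ and $r_i<r_j$. Then
\begin{equation}\label{eq:auc}
\AUC(\by,\br)=1-\frac{h(\by,\br)}{n_0n_1}=\frac{\sum_i r_iy_i-n_1(n_1+1)/2}{n_0n_1}.
\end{equation}
We study the two quantities
\[
G(\bp,k)=\sup\E\big[h(\by,\id)-h(\by,\br)\big],\qquad
A(\bp,k)=\sup\E\big[\AUC(\by,\br)-\AUC(\by,\id)\big].
\]
The suprema run over $k$-query attacks with final ranking $\br$, and the difference of two undefined AUC values counts as $0$. Our answer is expressed in the following terms.

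\begin{definition}
The \textbf{profile} of a random variable $X\in[0,1]$ with mean $p$ is
\[
\tau_X(t)=\tfrac12\big(\E|X-t|-|p-t|\big)=
\begin{cases}\E(X-t)_+& t\ge p,\\ \E(t-X)_+& t\le p.\end{cases}
\]
The \textbf{value of a budget} $I$ is
\[
\Gamma(\bp,I)=\sup\Big\{\sum_{i\ne j}\tau_{X_i}(p_j)\ :\ X_i\in[0,1],\ \ \E X_i=p_i,\ \ \sum_i\E\psi(X_i,p_i)\le I\Big\}.
\]
\end{definition}
This is a linear program in the $n$ separate laws of the $X_i$, coupled by a single constraint. Mixing each $X_i$ with the constant $p_i$ shows that
\begin{equation}\label{eq:scale}
\Gamma(\bp,\lambda I)\le\lambda\,\Gamma(\bp,I)\qquad(\lambda\ge1).
\end{equation}

\begin{example}\label{ex:tent}
Suppose $X$ has mean $p$ and takes the two values $p-\alpha$ and $p+\beta$. Then $\tau_X$ is a \textbf{tent}. It vanishes outside its base $[p-\alpha,p+\beta]$, is linear on each side of $p$ within the base, and has height $\mu=\alpha\beta/(\alpha+\beta)$ at $p$. The two values have probabilities $\mu/\alpha$ and $\mu/\beta$.
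\end{example}

For a posterior $P_i$ and $t\in[p_i,1]$, the number $\tau_{P_i}(t)$ is the maximum of $\E[(y_i-t)\Ind_F]$ over events $F$ determined by the signal. For $t\in[0,p_i]$ the same holds with $t-y_i$. Hence processing a signal can only lower its profiles. Also, two signals that agree with probability $1-\epsilon$ have profiles within $\epsilon$ of each other.

\begin{proposition}\label{prop:gain}
Among rankings $\br$ computed from a given signal, the largest value of $\E[h(\by,\id)-h(\by,\br)]$ is $g=\sum_{i<j}\E(P_i-P_j)_+$. Moreover:
\begin{enumerate}
\item[(a)] $g\le1+2\sum_{i\ne j}\tau_{P_i}(p_j)$.
\item[(b)] If $P_j=p_j$ for all $j$ outside a set $M$, then $g\ge\sum_{i\in M,\,j\notin M}\tau_{P_i}(p_j)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Reversing a pair $i<j$ lowers $h$ by $y_i(1-y_j)-y_j(1-y_i)=y_i-y_j$. Sorting by the posteriors reverses exactly the pairs for which this is profitable. This gives the formula for $g$, and (b) follows by keeping only the pairs with exactly one index in $M$.

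For (a), use $|a-b|=\int(\Ind[a\le t]-\Ind[b\le t])^2dt$ to obtain the energy-distance inequality
\[
2\sum_{i,j}|P_i-p_j|-\sum_{i,j}|P_i-P_j|-\sum_{i,j}|p_i-p_j|
=2\int\Big(\sum_i\Ind[P_i\le t]-\sum_i\Ind[p_i\le t]\Big)^2dt\ge0 .
\]
Therefore $g=\frac14\sum_{i,j}\big(\E|P_i-P_j|-|p_i-p_j|\big)\le\sum_{i,j}\tau_{P_i}(p_j)$. The diagonal terms satisfy $\tau_{P_i}(p_i)\le\tau_{P_i}(p_{i+1})+p_{i+1}-p_i$ for $i<n$, and $\tau_{P_n}(p_n)\le1-p_n$. Summing them gives (a).
\end{proof}

By Eq.~\ref{eq:auc}, once $n_1$ is known an AUC value is a linear form in the labels. The next proposition gives a converse. It uses Hall's theorem \cite{Hall}: if $b_1,\ldots,b_m$ are integers whose sum is divisible by $m$, then there are permutations $\br,\br'$ of $1,\ldots,m$ with $r_i-r_i'\equiv b_i\pmod m$ for all $i$.

\begin{proposition}\label{prop:simulate}
Suppose $n_0n_1\ne0$, and let $d$ be a positive integer. Any $q$ linear forms $\sum_iw_iy_i$ with integer weights $|w_i|\le n^d$ can be evaluated with $3+8dq$ non-adaptive AUC queries.
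\end{proposition}
\begin{proof}
Moving the top example to the bottom changes the rank sum by $n_1-ny$, where $y$ is its label. So the AUC changes by $1/n_0$ if $y=0$ and by $-1/n_1$ if $y=1$. Starting from $\id$ and doing this twice reveals $n_1$, $y_n$ and $y_{n-1}$. Every other answer can then be converted to a rank sum.

Suppose first that $0\le w_i\le n-2$. Change $w_n$ so that the weights sum to a multiple of $n$, and submit the two permutations from Hall's theorem. Since $y_n$ is known, their rank sums determine $\sum_iw_iy_i$ modulo $n$. Next keep example $n$ on top and do the same with the other $n-1$ examples, adjusting $w_{n-1}$. This determines the sum modulo $n-1$. The sum lies in $[0,n(n-1))$, so these four queries determine it.

In general, add $n^d$ to every weight, which changes the form by the known amount $n^dn_1$. As $2n^d<(n-1)^{2d}$, the new weights have at most $2d$ digits in base $n-1$. Treat each digit position as above.
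\end{proof}

\section{How Far Can Linear Measurements Move the Posteriors?}
\begin{definition}
A \textbf{coset partition} is a partition of $\Z^n$ in which every cell $C$ is a coset of some subgroup $K_C$. Different cells may have different subgroups. We write $T(\bz)$ for the cell that contains $\bz$, and $T=T(\by)$.
\end{definition}
\begin{example}
Consider a decision tree in which every node branches on the exact value of a linear form. Its leaves form a coset partition, where $K_C$ is the common kernel of the forms on the path to $C$.
\end{example}

{\bf Intuition}: The sum of $\ell$ fair labels moves each posterior by about $\ell^{-1/2}$. The majority label would do the same with one bit, but the sum carries about $\frac12\ln\ell$ nats. We show that this waste cannot be avoided. Fix a label $y_i$ and split the other labels into $r$ groups. In a linear measurement, a change in $y_i$ could be offset inside any one group, so each group gives its own likelihood ratio for $y_i$. The true likelihood ratio behaves like an average of these $r$ ratios, and so it fluctuates much less than they do. It follows that revealing all groups but one multiplies the information about $y_i$ by about $r$. Summing over $r$ produces the logarithm. Adaptivity makes the $r$ ratios dependent, but their products still have mean at most $1$. We see this by running the same partition on the fictitious label values $y_i=2,3,\ldots$.

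Fix a coset partition and an index $i$ with $0<p_i\le\frac12$. Let $\be$ be the $i$th unit vector, and let $\bz$ be $\by$ with its $i$th coordinate set to $0$. Put
\[
Q_b(C)=\Pr(\bz+b\be\in C)\quad(b=0,1,2,\ldots),\qquad L=\frac{Q_1(T(\bz))}{Q_0(T(\bz))}.
\]
Let $\phi(x)=x^2$ for $|x|\le1$ and $\phi(x)=2|x|-1$ otherwise. This function is convex and $2$-Lipschitz, and
\begin{equation}\label{eq:huber}
\phi(x)\le3(e^x-1-x).
\end{equation}
Indeed, for $x\ge-1$ we have $e^x-1-x\ge x^2/2+x^3/6\ge x^2/3$. For $x\le-1$ the two sides differ by $3e^x-x-2\ge\ln3-1>0$.

\begin{proposition}\label{prop:stam}
Split the indices other than $i$ into $r\ge1$ groups, some possibly empty. Write $\bz=\bz_1+\cdots+\bz_r$ accordingly. Then
\[
\sum_{a=1}^r\MI(y_i;T\mid\bz-\bz_a)\ \ge\ \frac{p_i}{5}\,\E\,\phi\!\left(\frac{r(L-1)}2\right).
\]
\end{proposition}
\begin{proof}
Write $\pi_a(U)=\Pr(\bz_a\in U)$ for $U\subseteq\Z^n$. With $K=K_{T(\bz)}$, define
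\[
L_a=\frac{\pi_a(\bz_a-\be+K)}{\pi_a(\bz_a+K)} .
\]
Let $\nu_0^a$ and $\nu_1^a$ be the laws of $(T,\bz-\bz_a)$ given $y_i=0$ and given $y_i=1$. Given $y_i=b$ and $\bz-\bz_a=\mathbf w$, a cell $C$ has probability $\pi_a(C-\mathbf w-b\be)$. Hence $L_a$ is the ratio $\nu^a_1/\nu^a_0$ evaluated at $(T(\bz),\bz-\bz_a)$, which is a sample from $\nu_0^a$.

Fix a cell $C$ and a set $S\subseteq\{1,\ldots,r\}$. The event $\bz\in C$ is the disjoint union of the events $\{\bz_a\in U_a\text{ for all }a\}$, over cosets $U_1,\ldots,U_r$ of $K_C$ that add up to $C$. The $\bz_a$ are independent, so
\begin{equation}\label{eq:product}
\E\Big[\Ind[\bz\in C]\prod_{a\in S}L_a\Big]
\le\sum_{U_1+\cdots+U_r=C}\ \prod_{a\in S}\pi_a(U_a-\be)\prod_{a\notin S}\pi_a(U_a)=Q_{|S|}(C).
\end{equation}
This is an inequality only because the left side omits the terms in which some $\pi_a(U_a)=0$. Summing over $C$ gives $\E\prod_{a\in S}L_a\le1$.

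Now let
\[
Z=\sum_{a=1}^r\ln\frac{1+L_a}{2},\qquad \Lambda=-\E Z .
\]
Expanding the product shows that $\E e^Z\le1$. By Eq.~\ref{eq:huber}, $\E\phi(Z)\le3\Lambda$.

Put $\bar Z=\E[Z\mid T(\bz)]$ and $Y=r(L-1)/2$. Eq.~\ref{eq:product} with $|S|=1$ says that $\E[L_a\mid T(\bz)]\le L$. Since $\ln x\le x-1$, it follows that $\bar Z\le Y$. Also $\E L\le1$, so $\E(Y-\bar Z)\le\Lambda$. By the Lipschitz bound and Jensen's inequality,
\[
\E\phi(Y)\le\E\phi(\bar Z)+2\,\E(Y-\bar Z)\le5\Lambda .
\]

Finally, $\Lambda=\sum_aD_a$, where $D_a$ is the relative entropy of $\nu^a_0$ with respect to $\frac12(\nu_0^a+\nu_1^a)$. The channel $(\nu^a_0,\nu^a_1)$ has mutual information at least $D_a/2$ when its input is a fair bit. By concavity in the input distribution, it has mutual information at least $p_iD_a$ when its input is $y_i$. This mutual information equals $\MI(y_i;T\mid\bz-\bz_a)$, because $y_i$ is independent of $\bz$.
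\end{proof}

\begin{theorem}\label{thm:converse}
For every coset partition, the posteriors $P_i=\Pr(y_i=1\mid T)$ satisfy
\[
\sum_i\E\,\psi(P_i,p_i)\le165\,H(T).
\]
\end{theorem}
\begin{proof}
Hide each label other than $y_i$ independently with probability $s$. Let $J_i(s)$ be the expected mutual information between $y_i$ and $T$, given the other labels that are not hidden. Since the labels are independent, $J_i$ is non-increasing. Give the examples independent uniform marks in $[0,1]$, and apply the chain rule in decreasing order of the marks. This yields
\[
H(T)=\MI(\by;T)=\sum_i\int_0^1J_i(s)\,ds .
\]
It therefore suffices to show that $\E\psi(P,p)\le165\int_0^1J_i$, where $P=P_i$ and $p=p_i$. Replacing $y_i$ by $1-y_i$ preserves coset partitions and prices, so we may assume $0<p\le\frac12$. Put $u=|P-p|/p$, so that $\psi(P,p)=pf(u)$.

{\bf Small moves}: Apply Proposition \ref{prop:stam} to a uniformly random assignment of the other indices to $r$ groups. With $x=|L-1|/2$, this gives $rJ_i(1/r)\ge\frac p5\E\phi(rx)$. For $0<x\le1$ we have $\sum_{1\le r\le1/x}\frac1{r+1}\ge\frac12\max(1,\ln\frac1x)\ge\frac14(1+\ln\frac1x)$. Hence
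\[
\int_0^1J_i\ \ge\ \sum_{r\ge1}\frac{J_i(1/r)}{r(r+1)}\ \ge\ \frac p5\,\E\sum_{r\ge1}\frac{\phi(rx)}{r^2(r+1)}\ \ge\ \frac p{20}\,\E\big[f(x)\,\Ind[x\le1]\big].
\]
In these expectations a cell $C$ has weight $Q_0(C)$. On a cell with $u\le\frac12$, Bayes' rule gives
\[
x=\frac{u}{2(1-P)}\in\Big[\frac u2,\,1\Big],\qquad Q_0(C)=\Pr(T=C)\,\frac{1-P}{1-p}\ge\frac{\Pr(T=C)}2 .
\]
Since $f(u/2)\ge f(u)/4$ there, we obtain $\E\big[pf(u)\Ind[u\le\frac12]\big]\le160\int_0^1J_i$.

{\bf Large moves}: The integral is at least $J_i(1)$, which is the expected relative entropy of Bernoulli$(P)$ with respect to Bernoulli$(p)$. That relative entropy is at least $p\,\kappa(P/p)$, where $\kappa(t)=t\ln t-t+1$. The inequality $\ln(1+u)\ge2u/(2+u)$ gives $\kappa(1+u)\ge\frac u2\ln(1+u)$. The same lower bound holds for $\kappa(1-u)$ when $u\le1$, since $\kappa(1-u)\ge u^2/2$. For $u\ge\frac12$ we have $f(u)\le\frac52u\ln(1+u)$. Thus $\E\big[pf(u)\Ind[u>\frac12]\big]\le5\int_0^1J_i$.
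\end{proof}

\section{An Attack Based on Pooled Counts}
{\bf Intuition}: To move some posteriors by a prescribed amount, we pool their examples and learn a weighted count of the positives in the pool. Larger pools give smaller moves. We choose the pools so that the entropy of the counts matches the price of the moves. We then pack counts with total entropy about $\ln n$ into each linear form.

\begin{definition}
A \textbf{pool} is a set $B$ of examples with integer weights $w_j\in[1,n^2]$. Its \textbf{count} is $S_B=\sum_{j\in B}w_jy_j$. For $i\in B$, we write $\tau_i^B$ for the profile of $\Pr(y_i=1\mid S_B)$.
\end{definition}
A count has at most $n^4$ values, so $H(S_B)\le4\ln n$.

\begin{proposition}\label{prop:sine}
Suppose $0<p_j\le\frac12$ for all $j\in B$. Suppose also that the weights are proportional to numbers $\theta_j\in(0,\frac12]$ with $\sum_{j\in B}p_j\theta_j^2\le\frac12$. Then, for $i\in B$, the profile $\tau_i^B$ dominates the tent of height $p_i\theta_i/8$ whose base extends $p_i\theta_i/8$ on each side of $p_i$.
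\end{proposition}
\begin{proof}
The count determines $W=\sum_{j\in B}\theta_j(y_j-p_j)$. Draw a bit $\xi$ that equals $1$ with probability $(1+\sin W)/2$. Let $R=W-\theta_i(y_i-p_i)$, which is independent of $y_i$. For $|s|\le\frac12$ we have $\E\cos(R+s)\ge1-(\E R^2+s^2)/2\ge\frac12$. Therefore
\[
\E[(y_i-p_i)\xi]=\frac{p_i(1-p_i)}2\int_{-\theta_ip_i}^{\theta_i(1-p_i)}\E\cos(R+s)\,ds\ \ge\ \frac{p_i\theta_i}8 .
\]
The left side is the height of the tent of $\Pr(y_i=1\mid\xi)$. In Example \ref{ex:tent}, both $\alpha$ and $\beta$ are at least the height. As $\xi$ is obtained by processing $S_B$, the claim follows.
\end{proof}

For $\rho>0$, put $\chi(\rho)=\min(\rho^2,1)(1+|\ln\rho|)$.

\begin{proposition}\label{prop:pools}
Suppose each example $i$ in some set has $0<p_i\le\frac12$ and a radius $\rho_i\ge n^{-2}$. This set can be partitioned into pools such that
\[
\sum_BH(S_B)=O\Big(\ln n+\sum_ip_i\chi(\rho_i)\Big)
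\]
and each $\tau_i^B$ dominates the tent of height $\frac12p_i\min(\rho_i,1)$ at $p_i$ with base $[p_i-\rho_ip_i,\ p_i+\rho_ip_i]\cap[0,1]$.
\end{proposition}
\begin{proof}
We use two standard maximum-entropy bounds \cite{CT}. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$. A non-negative one with mean at most $\epsilon\le1$ has entropy at most $(1+\epsilon)\ln(1+\epsilon)-\epsilon\ln\epsilon\le\epsilon(2+\ln\frac1\epsilon)$.

{\bf Radii $\rho_i\le1/32$}: Let $\theta_i$ be the power of $2$ in $[8\rho_i,16\rho_i)$. Add these examples to pools in decreasing order of $\theta_i$, and close a pool as soon as its load $\sum p_j\theta_j^2$ reaches $\frac14$. Each example contributes at most $\frac18$, so every load is below $\frac12$. Use the weights $\theta_j/\theta_B$, where $\theta_B=\min_{j\in B}\theta_j$. They are integers in $[1,n^2]$, and Proposition \ref{prop:sine} supplies the tents.

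The variance of $S_B$ is at most $1/(2\theta_B^2)$, so $H(S_B)\le\ln(5/\theta_B)$. Suppose $B$ is followed by a closed pool $B'$. Then $\theta_B\ge8\rho_j$ for all $j\in B'$, and so
\[
H(S_B)\le4\sum_{j\in B'}p_j\theta_j^2\ln(1/\rho_j)\le1024\sum_{j\in B'}p_j\chi(\rho_j).
\]
At most two pools are not followed by a closed pool. Together they contribute at most $8\ln n$.

{\bf Radii $\rho_i>1/32$}: Here $\ln(2+\rho_i)=O(\chi(\rho_i))$. Put $\epsilon_i=1/(2+\rho_i)$ and use unit weights. If $p_i\ge\epsilon_i/4$, let $i$ form a pool by itself. Its tent has base $[0,1]$ and height $p_i(1-p_i)\ge p_i/2$, and its entropy is $O(p_i\chi(\rho_i))$.

Classify the remaining examples by the power of two $\epsilon\in(\epsilon_i/2,\epsilon_i]$, and note that $p_i<\epsilon/2$. Cut each class greedily into pools of mass $\sum_{j\in B}p_j\le\epsilon$, so that all but one have mass above $\epsilon/2$. If $S_B=0$, which has probability at least $\frac12$, the posterior of $y_i$ is $0$. Given only that $S_B>0$, it is $p_i/\Pr(S_B>0)\ge p_i(2+\rho_i)$. This supplies the tents. A pool of mass above $\epsilon/2$ has entropy at most $\epsilon(2+\ln\frac1\epsilon)=O(\sum_{j\in B}p_j\chi(\rho_j))$. There is at most one other pool for each power of two, and these have total entropy $O(1)$.
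\end{proof}

\begin{proposition}\label{prop:pack}
Consider disjoint pools whose counts have total entropy $H_0$. There is a random list of at most $1+H_0/(4\ln n)$ linear forms in the pooled labels, with integer weights in $[0,n^{30}]$, such that the forms and their values give
\[
\tau_{P_i}\ge\tfrac12\tau_i^B-2n^{-4}\qquad\text{for every pool $B$ and every $i\in B$.}
\]
\end{proposition}
\begin{proof}
Group the pools greedily into batches of entropy at most $8\ln n$. All batches but the last have entropy above $4\ln n$. Call a vector of counts for a batch \emph{likely} if its probability is at least $n^{-24}$. Let the \emph{ideal signal} of the batch be its vector of counts if that vector is likely, and a blank otherwise.

For each batch, take one linear combination of its counts, with independent uniform coefficients in $\{1,\ldots,n^{28}\}$. A fixed incorrect vector gives the same value as the true one with probability at most $n^{-28}$. There are at most $n^{24}$ likely vectors. So by searching them for a match, we recover the ideal signal with probability at least $1-n^{-4}$.

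Now fix $i\in B$ and a value $s$ with $\Pr(S_B=s)\ge n^{-8}$. The other counts in the batch are independent of the labels in $B$. By Markov's inequality, their joint surprisal (negative log-probability) is at most $16\ln n$ with probability at least $\frac12$. So, given $S_B=s$, the ideal signal is non-blank with probability at least $\frac12$, and its posterior for $y_i$ is then $\Pr(y_i=1\mid S_B=s)$. The excluded values $s$ have total probability at most $n^{-4}$. The ideal signal therefore has profile at least $\frac12(\tau_i^B-n^{-4})$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:attack}
Let $I\ge\ln n$, and let $X_i\in[0,1]$ satisfy $\E X_i=p_i$ and $\sum_i\E\psi(X_i,p_i)\le I$. There is a random list of $O(I/\ln n)$ linear forms, drawn independently of $\by$ and with integer weights of absolute value at most $n^{30}$, such that the coins and the values of the forms give
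\[
\tau_{P_i}(t)\ge\tfrac18\tau_{X_i}(t)-n^{-2}\qquad\text{for all $i$ and $t$.}
\]
If $X_j$ is constant, then $y_j$ appears in none of the forms.
\end{theorem}
\begin{proof}
Replacing some $y_i$ by $1-y_i$ changes only signs and known constants in the forms, so assume that every $p_i\le\frac12$. Any law with mean $p_i$ is a mixture of the point mass at $p_i$ and two-point laws with mean $p_i$. Draw one component of the law of $X_i$, independently for each $i$.

Suppose the component has parameters $\alpha,\beta,\mu$ as in Example \ref{ex:tent}. Discard it if $\mu<n^{-2}$, and discard point masses too. Otherwise put $\rho_i=\max(\alpha,\beta)/p_i$, which lies in $[n^{-2},1/p_i]$. Declare $i$ \emph{active} with probability
\[
a_i=\frac{\mu}{p_i\min(\rho_i,1)} ,
\]
which is at most $1$ because $\mu\le\alpha\le p_i$. The atom farther from $p_i$ has probability $\mu/(p_i\rho_i)$. The expected price of the component is therefore at least $\mu f(\rho_i)/\rho_i=a_ip_i\chi(\rho_i)$.

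It follows that $V=\sum_{i\text{ active}}p_i\chi(\rho_i)$ has mean at most $I$. Its terms are independent, and each is at most $1\le I$. By Markov's inequality, $V\le3I$ with probability at least $\frac12$, even conditionally on all the choices made for any one example.

If $V>3I$, use no forms. Otherwise apply Propositions \ref{prop:pools} and \ref{prop:pack} to the active examples, which takes $O(I/\ln n)$ forms. The tent from Proposition \ref{prop:pools} has height $\mu/(2a_i)$, and its base contains $[p_i-\alpha,p_i+\beta]$. So it dominates $1/(2a_i)$ times the tent of the component.

Now average over the coins. Each retained component contributes its own tent multiplied by at least $a_i\cdot\frac12\cdot\frac12\cdot\frac1{2a_i}=\frac18$. The discarded components and the error in Proposition \ref{prop:pack} lose at most $\frac18n^{-2}+2n^{-4}\le n^{-2}$.
\end{proof}

\section{The Optimal Gain for Every Classifier}
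\begin{theorem}\label{thm:main}
There are absolute constants $c,C,k_0>0$ such that, for all $n\ge4$, all $\bp\in[0,1]^n$ and all $k\ge k_0$,
\[
c\,\Gamma(\bp,k\ln n)-1\ \le\ G(\bp,k)\ \le\ C\,\Gamma(\bp,k\ln n)+1 .
\]
The lower bound is attained with non-adaptive queries, and the upper bound holds for all $k\ge1$. If $k\ge k_0$ and $\min(m_0,m_1)\ge36\ln n$, then also
\[
c\,\Gamma(\bp,k\ln n)-1\ \le\ m_0m_1\,A(\bp,k)\ \le\ C\,\Gamma(\bp,k\ln n)+5 .
\]
\end{theorem}
\begin{proof}
{\bf Upper bound}: Fix the coins of the attack and tell it $n_1$ for free. By Eq.~\ref{eq:auc}, it becomes a decision tree that asks first for $\sum_iy_i$ and then for $k$ rank sums. Extend the tree to $\Z^n$ by stopping after any answer that no binary vector could have produced. Its leaves form a coset partition. At most $(n+1)n^{2k}$ of them meet $\{0,1\}^n$, so $H(T)\le4k\ln n$. Proposition \ref{prop:gain}(a), Theorem \ref{thm:converse} and Eq.~\ref{eq:scale} now give
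\[
G(\bp,k)\le1+2\,\Gamma(\bp,660\,k\ln n)\le1+1320\,\Gamma(\bp,k\ln n).
\]

{\bf Lower bound}: Let $I\ge\ln n$, and take any $X_1,\ldots,X_n$ that are feasible for $\Gamma(\bp,I)$. Averaging over a uniformly random subset shows that some set $M$ satisfies
\[
\sum_{i\in M,\,j\notin M}\tau_{X_i}(p_j)\ge\frac14\sum_{i\ne j}\tau_{X_i}(p_j).
\]
Replace $X_j$ by the constant $p_j$ for $j\notin M$, and take the signal of Theorem \ref{thm:attack}. It has $P_j=p_j$ for $j\notin M$. By Proposition \ref{prop:gain}(b), sorting by its posteriors gains at least $\frac1{32}\sum_{i\ne j}\tau_{X_i}(p_j)-1$.

By Proposition \ref{prop:simulate}, the signal can be computed from at most $C_1I/\ln n$ non-adaptive AUC queries, for an absolute constant $C_1\ge1$. (If $n_0n_1=0$ the signal is not needed, since then $h=0$ for every ranking.) For $k\ge C_1$, take $I=k\ln n/C_1$ and apply Eq.~\ref{eq:scale}.

{\bf From pairs to AUC}: Given any attack, add two queries that reveal $n_1$ whenever $n_0n_1\ne0$, and sort by the posteriors given all the answers. Since $n_0n_1$ is now known, this ranking is optimal both for $h$ and for the AUC. Its conditional expected gain in $h$ lies in $[0,n_0n_1]$. By Chernoff's bound, each class size is between $\frac12$ and $\frac32$ times its mean, except with total probability at most $4n^{-3}$. Hence
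\[
m_0m_1A(\bp,k)\le4\,G(\bp,k+2)+1,\qquad G(\bp,k)\le\tfrac94\,m_0m_1A(\bp,k+2)+1 .
\]
The second claim follows from the first and Eq.~\ref{eq:scale}, after adjusting the constants.
\end{proof}

\section{Growth of $A(\bp,k)$ in $k$}\label{sec:growth}
We now evaluate the formula for three classifiers of increasing quality. Throughout, $k\ge k_0$, $I=k\ln n$, and $n$ is sufficiently large.

\begin{proposition}\label{prop:examples}
\ 
\begin{enumerate}
\item[(a)] \textbf{No information.} Let every $p_i$ equal $p\le\frac12$, and suppose $m=np\ge\max(I,36\ln n)$. Then
\[
A(\bp,k)\asymp\sqrt{\frac{I}{m\ln(em/I)}} .
\]
\item[(b)] \textbf{A weak classifier.} Let $p_i=\frac12-\gamma+\gamma i/n$, where $0<\gamma\le\frac18$, and suppose $I\le n$. Then
\[
A(\bp,k)\asymp\min\left\{\sqrt{\frac I{n\ln(en/I)}},\ \ \frac{I}{n\gamma\ln(e/\gamma)}\right\}.
\]
\item[(c)] \textbf{Well-spread scores.} Fix $D\ge1$. Suppose every interval of length $\ell\ge1/n$ contains at most $D\ell n$ of the $p_i$, and that $I\le n$. Then $A(\bp,k)\asymp_DI/n$.
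\end{enumerate}
\end{proposition}
\begin{proof}
Write $\Gamma=\Gamma(\bp,I)$ and $\Delta_i=|X_i-p_i|$. In each case we will find that $\Gamma$ is at least of order $nI$, so the additive terms in Theorem \ref{thm:main} are negligible. Since $f(u)/u$ is increasing,
\begin{equation}\label{eq:simple}
\psi(X_i,p_i)\ge f(\Delta_i),\qquad u\,\Ind[u>s]\le\frac{s\,f(u)}{f(s)}\quad(s>0).
\end{equation}
For $0<x\le1$, the solution of $f(s)=x$ satisfies $s\ge x$ and $s\asymp\sqrt{x/\ln(e/x)}$.

(a) Let $f(s)=I/m$. The budget reads $\sum_i\E f(\Delta_i/p)\le nf(s)$. By Eq.~\ref{eq:simple}, it forces $\sum_i\E\Delta_i\le2ms$. The choice $X_i=p(1\pm s)$ is feasible and attains $ms$. Since $\tau_{X_i}(p)=\E\Delta_i/2$, we get $\Gamma\asymp nms\asymp m_0m_1s$.

(b) Let $f(s)=I/n$. We have $\sum_{j\ne i}\tau_{X_i}(p_j)\le\E[\Delta_iN_i]$, where $N_i$ counts the $j\ne i$ for which $p_j$ lies weakly between $p_i$ and $X_i$. Here $N_i\le n\min(1,\Delta_i/\gamma)$. Eq.~\ref{eq:simple} gives $\Gamma\le2n^2s$. The inequality $\Delta\min(1,\Delta/\gamma)\le\gamma f(\Delta)/f(\gamma)$ gives $\Gamma\le nI\gamma/f(\gamma)$.

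For the lower bound, put $\Delta=\max(2\gamma,s/4)$ and $a=\min\{1,I/(3nf(\Delta))\}$. Let $X_i=p_i\pm\Delta$ with probability $a/2$ each, and $X_i=p_i$ otherwise. This is feasible, because such a move has price at most $3f(\Delta)$. For all $i,j$ we have $\tau_{X_i}(p_j)\ge a\Delta/4$. Finally, $f(2\gamma)\le4f(\gamma)$ gives $a\Delta\ge\min\{s/12,\ I\gamma/(6nf(\gamma))\}$.

(c) Now $N_i\le D(n\Delta_i+1)$ and $\sum_i\E\Delta_i^2\le I$, so $\Gamma\le D(nI+\sqrt{nI})$. Conversely, at least $n/2$ examples have $\min(p_i,1-p_i)\ge1/(4D)$, and in particular $m_0m_1\asymp_Dn^2$. For these examples let $X_i=y_i$ with probability $I/(2n)$, and let $X_i=p_i$ in all other cases. This is feasible, because $\E\psi(y_i,p_i)\le v+v\ln(e/v)<2$. Every pair of these examples has $\tau_{X_i}(p_j)\ge I/(32D^2n)$.
\end{proof}

Theorem \ref{thm:converse} also lets us compare the AUC with accuracy on the same test set.

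\begin{proposition}\label{prop:accuracy}
Let $p_i=i/n$ and $2\le k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Suppose the contestant submits binary guesses, and both the oracle and the final score use accuracy. Then the largest expected gain over thresholding $\bp$ at $\frac12$ is $\asymp_\epsilon(k/n)^{2/3}$.
\end{proposition}
\begin{proof}
Given a signal, the best guess for $y_i$ is correct with probability $\frac12+|P_i-\frac12|$. The gain is therefore $\frac2n\sum_i\tau_{P_i}(\frac12)$. Put $\delta=(k/n)^{1/3}$ and $\Delta_i=|P_i-p_i|$.

Each answer is equivalent to a linear form that takes at most $n+1$ values on $\{0,1\}^n$. By Theorem \ref{thm:converse} and Eq.~\ref{eq:simple},
\[
\sum_i\tau_{P_i}(\tfrac12)\le\delta(2\delta n+1)+\sum_i\E\big[\Delta_i\Ind[\Delta_i>\delta]\big]
\le\delta(2\delta n+1)+\frac{165\,k\ln(n+1)}{\delta\ln(e/\delta)}=O_\epsilon(\delta^2n).
\]

For the attack, put $\theta=\delta/2$. From the examples with $p_i\in[\frac12-\frac\theta{64},\frac12]$, form at most $k-1$ disjoint pools with unit weights and size at most $\theta^{-2}$. Since $k/\delta^2=\delta n$, these pools can cover $\Omega(\delta n)$ examples. Submitting the zero vector and the indicator of each pool reveals all the counts. By Proposition \ref{prop:sine}, every covered example has $\tau_{P_i}(\frac12)\ge\theta/64$.
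\end{proof}

For $k_0\le k\le n^{0.99}$, the results compare as follows.
\begin{center}
\begin{tabular}{l|l|l}
Classifier & Metric & Order of the optimal gain\\\hline
$p_i=1/2$ & AUC & $(k/n)^{1/2}$\\
$p_i=i/n$ & accuracy & $(k/n)^{2/3}$\\
$p_i=i/n$ & AUC & $k\ln n/n$
\end{tabular}
\end{center}
In the first row, the $\Theta(\log n)$ bits in an exact answer yield no logarithmic gain. In the last row they do, and simply reading off $\Theta(k\log n)$ labels is optimal up to a constant. In the middle row the attacker can spend the whole budget near the decision threshold, and the AUC of well-spread scores has no such special point. Proposition \ref{prop:examples}(a) also shows that a large test set gives little protection when positives are rare: $O(m/\log n)$ queries then raise an uninformed contestant's AUC by a constant.

\section{Summary \& Future Work}
For independent test labels, the most that $k$ exact AUC queries can add to a classifier's score is given by the single formula $\Gamma(\bp,k\ln n)$. Non-adaptive pooled counts attain it, and an entropy inequality for coset partitions shows that adaptive attacks do no better, apart from constants. The square-root growth familiar from the boosting attack occurs when many scores are nearly tied. With well-spread scores the gain is linear in $k$.

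Our constants are large and we have not determined the sharp ones, so the results describe orders of growth and are not numerical guarantees for a particular contest. The lower bound needs $k\ge k_0$ and exact answers, while the upper bound also covers rounded answers. It would be useful to find the optimal gain as a function of the number of digits reported, and to treat contests in which the scored subset of the test set is kept secret.

\end{document}
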